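\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\renewcommand{\theproposition}{A.\arabic{proposition}}

\newcommand{\pr}{\mbox{\rm pr}}
\newcommand{\var}{\mbox{\rm var}}
\newcommand{\cov}{\mbox{\rm cov}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\Ot}{\tilde O}

\begin{document}

\title{Optimal detection of space-time trends in extremes under unknown dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests for a time trend in the frequency of extremes are studied for a network of stations whose extremes are dependent both over space and from day to day. The dependence is assumed to be constant in time, geometrically mixing, and in a maximum domain of attraction with exponentially decaying storms. It is otherwise unknown and need not have a density. The number $k$ of exceedances per station grows like a power of the record length.

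For trends of order $k^{-1/2}$ we find the largest asymptotic power that a test based on the exceedances can guarantee, and we construct rank tests that attain it. Apart from degenerate cases, which we characterize, the network is strictly more informative about the trend at one station than the record of that station, even if all other stations have unknown small trends of their own. Over the Brown--Resnick models with power variogram this gain is unbounded. We also show that declustering by the daily spatial maximum can create a trend of any shape at a station that has none.
\end{abstract}

\vspace{0.3cm}\noindent{\bf Key words}: Adaptive test; Brown--Resnick process; Declustering; Fisher information; Peaks-over-threshold; Scedasis; Serial dependence; Trend.

\section{Introduction}

A rain gauge records only a few dozen extreme days in a century, so a moderate change in their frequency is hard to establish. Ferreira, Friederichs, de Haan, Neves and Schlather (2017) proposed to analyse a whole network instead. They extended the scedasis function of Einmahl, de Haan and Zhou (2016) to space and time, and they dealt with serial dependence by declustering. Their test for a trend at a given station counts the exceedances at that station. The other stations enter only through the common threshold and the declustering. Einmahl, Ferreira, de Haan, Neves and Zhou (2022) derived the joint limit of these counts for independent days. In neither study was a local trend in German rainfall significant after correction for multiplicity.

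This leaves open the question behind the spatial approach. How much does a network of dependent stations know about a trend, and can that information be used when the dependence is unknown?

Later work has widened the scope of exceedance counts. B\"ucher and Jennessen (2024) treat one station under serial dependence. Einmahl and Zhou (2024) and Hu and Hou (2024) compare the trends of two serially independent series. For stationary data, Ahmed and Einmahl (2019) improve the estimation of a tail index by means of a longer related series, and Dombry, Engelke and Oesting (2017) find in simulations that a parametric dependence model improves marginal estimates. We know of no optimality theory for trend tests with dependent extremes.

We give such a theory for small trends, with spatial and serial dependence present together and with finitely or countably many stations. The dependence has to be constant in time and geometrically mixing, with exponentially decaying storms, but no smoothness is imposed on it. A variational formula gives the largest power that can be guaranteed from the exceedances, even by a statistician who knows the margins and the dependence. A rank test that knows neither attains this power (Theorems \ref{est_teo} and \ref{opt_teo}).

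The formula has concrete consequences. The information about a trend common to all stations is the expected number of storms. For the trend at one station, with unknown small trends elsewhere, we determine exactly when the other stations help (Theorem \ref{gain_teo}). With independent days they do so as soon as one of them has a tail dependence coefficient with that station strictly between 0 and 1. In the Brown--Resnick family used by Ferreira et al.\ (2017), the ratio of the optimal variance to that of the counts can be arbitrarily small (Theorem \ref{br_teo}). Finally, we examine the declustering used in both rainfall studies. For finite-range dependence without ties, it preserves all trends only if every storm peaks on the same day at all stations that it reaches (Theorem \ref{decl_teo}).

The principle that a slope can be estimated efficiently without knowing the error law is classical (Stone 1975; Bickel 1982). The use of a growing family of moment conditions for this purpose follows Newey (1988), and the variational form of Fisher information is due to Huber (1964). Here the errors are whole storms. They have random length, they are censored at the threshold and seen through ranks, and their law may be singular. Homogeneity of the tail measure takes the place of the usual regularity conditions. All results are asymptotic, and the proofs are in the Appendix.

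\section{Methodology}

\subsection{Theoretical framework}

Let $S=\{s_1,s_2,\ldots\}$ be a finite or countable set of stations. A countable dense set represents a continuous rain field. Let $X_i(s)$ be the observation on day $i=1,\ldots,n$, with continuous distribution function $F_{i,s}$, which may depend on $n$. The sequence $k=k(n)$ satisfies $n^\eta\le k\le n^{1-\eta}$. Here and below $\eta\in(0,1/4)$ is fixed but may be arbitrarily small, and $C$ and $\kappa$ are positive constants.

\begin{condition}[Trend]\label{c1}
There are continuous distribution functions $F_s$ and functions $\theta_n$ with $\int_0^1\theta_n(t,s)\,dt=0$ such that
\begin{equation}\label{trend}
1-F_{i,s}(x)=\{1-F_s(x)\}\exp\{\theta_n(i/n,s)+O(k^{-1/2-\eta})\},
\end{equation}
uniformly in $i$, $s$ and all $x$ with $1-F_s(x)\le 4k/n$. Moreover $\sup|\theta_n|=O(k^{-1/4-\eta})$, and the total variation of $\theta_n(\cdot,s)$ is uniformly bounded.
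\end{condition}

Thus $\exp\theta_n$ is the scedasis function. The $F_s$ may differ between stations and need not belong to a domain of attraction. The bound on $\theta_n$ includes the order $k^{-1/2}$ at which detection is in doubt. Large trends are discussed in Remark \ref{large_rem}.

\begin{condition}[Dependence]\label{c2}
The variables $U_i(s)=1-F_{i,s}\{X_i(s)\}$ form a stretch of a stationary sequence whose law does not depend on $n$. For the first $J$ stations its $\beta$-mixing coefficient at lag $l$ is at most $CJ^2e^{-\kappa l}$. For all $s,s'\in S$, $l\ge0$ and $p\in(0,1)$,
\[
\pr\{U_0(s)\le p,\ U_l(s')\le p\}\le Cp\,(p+e^{-\kappa l}).
\]
\end{condition}

\begin{condition}[Storms]\label{c3}
There is a non-negative random array $W=\{W_l(s)\}_{l\in\Z,s\in S}$ with $E\sup_sW_l(s)\le Ce^{-\kappa|l|}$ for which the following holds. Define a measure $\Lambda$ on arrays $x=\{x_l(s)\}$ by
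\begin{equation}\label{Lambda}
\Lambda(f)=E\int_0^\infty f(r/W)\,dr,\qquad r/0=\infty .
\end{equation}
For every continuous function $g$ of finitely many coordinates in $[0,\infty]$ that vanishes when all of them are large,
\[
\lim_{p\downarrow0}p^{-1}E\,g(U/p)=\sum_{j\in\Z}\Lambda\{g(x_{j+\cdot})\}.
\]
\end{condition}

This is the maximum domain of attraction condition in the usual cluster form; cf.\ Kulik and Soulier (2020). We call $W$ the storm profile. It satisfies $\sum_lE\,W_l(s)=1$. A storm $x$ exceeds the threshold at station $s$ on its day $l$ if $x_l(s)<1$. The law of $W$ may have atoms and zeros.

Every profile with these moment properties occurs. Let $\{r_{j,\nu}\}_{\nu\geq1}$, $j\in\Z$, be independent unit Poisson processes on $(0,\infty)$, marked by independent copies $W^{j,\nu}$ of $W$. Then the max-stable process
\begin{equation}\label{maxstable}
Z_i(s)=\max_{j,\nu}\,W^{j,\nu}_{i-j}(s)/r_{j,\nu}
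\end{equation}
satisfies Conditions \ref{c2} and \ref{c3}; see Proposition \ref{m3_prop}.

\subsection{The information in a storm}

The part of a storm above the threshold is described by the censored array
\[
u_l(s)=\{1-x_l(s)\}_+^2 .
\]
Almost everywhere it has finitely many non-zero days. Let $\A$ be the class of functions $f$ of such arrays that involve finitely many stations, are invariant under shifts in $l$, vanish at $u=0$, and are continuously differentiable in any finite set of coordinates, with all partial derivatives bounded by one constant. We also regard $f$ as a function of $x$, and put
\[
L_sf=-\sum_lx_l(s)\frac{\partial f}{\partial x_l(s)},\qquad Df(s)=\Lambda(L_sf).
\]
Throughout, $a$ is a non-zero, finitely supported function on $S$ and $h$ is a non-zero bounded one. We write $a\cdot h=\sum_sa(s)h(s)$, and $e_s$ is the indicator of station $s$.

A trend with spatial pattern $h$ and size $\tau$ replaces $x$ by $xe^{-\tau h}$. The sum of $f$ over all storms responds to it at rate $Df\cdot h$, and has variance proportional to $\Lambda(f^2)$. This leads to
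\begin{equation}\label{QI}
Q(a)=\inf\{\Lambda(f^2):f\in\A,\ Df=a\},\qquad \frac1{I(h)}=\inf\{Q(a):a\cdot h=1\}.
\end{equation}
The function $Q$ is a finite quadratic form, and $Q(a,a')$ denotes its bilinear form. The value $I(h)=\infty$ is allowed.

\subsection{Estimation of the trend}

We treat two problems together.
\begin{itemize}
\item[(A)] The target is $g_n(t)=a\cdot\theta_n(t,\cdot)$, and the trend is otherwise unknown. For $a=e_s$ this is the trend at one station. Put $\sigma^2=Q(a)$.
\item[(B)] The pattern $h$ is given, $\theta_n(t,s)=g_n(t)h(s)$, and the target is $g_n$. For $h\equiv1$ this is a regional trend. Put $\sigma^2=1/I(h)$.
\end{itemize}

Let $R_i(s)=\#\{i':X_{i'}(s)\ge X_i(s)\}$ and $\hat x_i(s)=R_i(s)/k$. Let $S_J$ consist of the first $J$ stations, or of all stations if there are fewer. Let $p$ be the vector of all monomials of degree $1,\ldots,J$ in the variables $u_l(s)$, $0\le l<J$, $s\in S_J$. We take the largest $J$ for which $p$ has at most $\log k$ entries, so that $J\to\infty$. Write $\hat p_i=p(\hat x_i,\ldots,\hat x_{i+J-1})$ for $i\le n'=n-J+1$, and let $\bar p$ be the mean of the $\hat p_i$. Define the matrices
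\[
\hat D=\Big\{\frac1k\sum_i(L_sp\T)(\hat x_i,\ldots,\hat x_{i+J-1})\Big\}_{s\in S_J},\qquad
\hat\Gamma=\frac1k\sum_{|i-i'|\le\log^2k}\hat p_i\,\hat p_{i'}\T .
\]
With $\lambda=1/\log k$, let $\hat b$ minimize $b\T\hat\Gamma b+\lambda\|b\|^2$, subject to $\hat Db=a$ in problem (A) and to $h\cdot\hat Db=1$ in problem (B). Put $\hat b=0$ if there is no unique minimizer. Finally let
\[
T_n(t)=k^{-1/2}\sum_{i\le n't}\hat b\T(\hat p_i-\bar p),\qquad \hat\sigma^2=(\hat b\T\hat\Gamma\hat b)_++\lambda .
\]
Only the $k$ highest ranks at each station are used, and no storms have to be identified.

\begin{theorem}\label{est_teo}
Suppose Conditions \ref{c1}--\ref{c3} hold. In both problems there are constants $\sigma_n\ge0$ such that $\limsup\sigma_n\le\sigma$ and $\hat\sigma^2/(\sigma_n^2+\lambda)\to1$ in probability. Along every subsequence on which $\sigma_n^2/(\sigma_n^2+\lambda)\to\rho^2$,
\[
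\frac1{\hat\sigma}\Big\{T_n(t)-\surd k\int_0^tg_n(y)\,dy\Big\}\ \mathop{\longrightarrow}^d\ \rho B(t)
\]
in $D[0,1]$, where $B$ is a Brownian bridge.
\end{theorem}

Here $0\le\rho\le1$, and $\rho=1$ unless $\sigma_n\to0$ along the subsequence. For $a=e_s$ the process $T_n$ has, to first order, the same drift as the normalized count process of Ferreira et al.\ (2017). It can therefore replace that process in their Kolmogorov--Smirnov test.

\subsection{Statistical tests for trend}

Let $w$ be a Lipschitz time profile with $\int_0^1w=0$ and $\int_0^1w^2=1$. It need not be monotone. Let $0<\alpha<1/2$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. The \emph{rank test} rejects when
\[
\int_0^1w\,dT_n>z_\alpha\hat\sigma .
\]

A test is \emph{based on exceedances} if it is a possibly randomized function of the variables $X_i(s)\vee F_s^\leftarrow(1-k'/n)$, $i\le n$, $s\in S$, for some sequence $k'$ with $k'/k\to1$. Such a test may depend on the true margins, the true dependence and the alternative. With probability tending to one, the rank test agrees with a test of this kind.

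\begin{theorem}\label{opt_teo}
Let $\delta>0$.
\begin{enumerate}
\item[(i)] Under Conditions \ref{c1}--\ref{c3} the rank test has asymptotic level at most $\alpha$ whenever $\int wg_n\le0$. If $g_n=\delta k^{-1/2}w$, the lower limit of its power is at least $\Phi(\delta/\sigma-z_\alpha)$, which is read as 1 if $\sigma=0$.
\item[(ii)] Let $W$ be any storm profile as in Condition \ref{c3}, let $Z$ be the process \eqref{maxstable}, and let $I(h)<\infty$. There is a sequence of alternatives with the dependence of $Z$ that satisfies Condition \ref{c1}, for some $\eta>0$, with
\[
\theta_n(t,s)=\delta k^{-1/2}w(t)h(s),
\]
and has the following property. Every test based on exceedances that has asymptotic level at most $\alpha$ for $X=Z$ has asymptotic power at most $\Phi\{\delta I(h)^{1/2}-z_\alpha\}$ against it.
\item[(iii)] If $Q(a)>0$, the pattern $h_a(s)=Q(e_s,a)/Q(a)$ is bounded and satisfies $a\cdot h_a=1$ and $I(h_a)=1/Q(a)$.
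\end{enumerate}
\end{theorem}

Hence $\Phi(\delta/\sigma-z_\alpha)$ is exactly the largest asymptotic power that can be guaranteed over the processes with a given storm profile. In problem (A) the guarantee also covers all patterns with $a\cdot h=1$, and $h_a$ is least favourable. The same rank test achieves this for every profile.

\begin{remark}\label{large_rem}
\rm Suppose $S$ is finite and \eqref{trend} holds, but at some stations $\theta_n(\cdot,s)$ is a fixed, continuous, non-constant function. By Proposition \ref{conc_prop}, the statistic
\[
k^{-1/2}\sup_t\big|\#\{i\le nt:R_i(s)\le k\}-kt\big|
\]
is of exact order $k^{1/2}$ at these stations and is $O_P(k^{1/4})$ at the others. Discard the stations where it exceeds $k^{1/3}$. With probability tending to one this leaves a fixed network to which Theorem \ref{est_teo} applies, so the level at a trend-free station is maintained. We claim no optimality in that situation.
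\end{remark}

\subsection{Extremal dependence and the value of a network}

Let $P_s=\max_lW_l(s)$ be the peak of the storm at $s$, and put
\[
\vartheta_s=E\,P_s,\qquad \vartheta=E\sup_sP_s .
\]
Then $\vartheta_s$ is the extremal index of station $s$. To first order, $k\vartheta$ is the expected number of storms with an exceedance somewhere in the network.

\begin{theorem}\label{gain_teo}
For every storm profile as in Condition \ref{c3} the following hold.
\begin{enumerate}
\item[(i)] For a regional trend, $I(1)=\vartheta$.
\item[(ii)] For the trend at one station,
\[
\frac1\vartheta\le Q(e_s)\le\frac1{\vartheta_s},\qquad Q(e_s)^{1/2}\le\vartheta^{-1/2}+\sup_{s'\ne s}Q(e_s-e_{s'})^{1/2},
\]
where an empty supremum is zero.
\item[(iii)] We have $Q(e_s)=1/\vartheta_s$ if and only if each other station $s'$ satisfies either $P_sP_{s'}=0$ almost surely or $P_{s'}\le P_s$ almost surely.
\end{enumerate}
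\end{theorem}

For $S=\{s\}$, part (i) shows that $1/\vartheta_s$ is the optimal variance for a station on its own. The number $\nu_s$ of exceedances of a storm at $s$ has $\Lambda(\nu_s)=1$ and $\Lambda(\nu_s^2)\ge1/\vartheta_s$, with equality only if all clusters have the same size. Counting all exceedances is therefore in general inefficient even for one station.

By part (iii), a neighbour helps unless it is tail independent of $s$ or never has the higher peak. The main reason is simple. The sizes of the neighbour's excesses do not respond to its own trend, but they are correlated with the number of storms at $s$. This argument relies on the dependence being constant in time; see Drees (2023) for tests of that assumption.

\section{Application to the rainfall model}

\subsection{Spatial dependence of Brown--Resnick type}

Suppose that storms last one day and that
\[
W_0(s)=\exp\{G(s)-\var\,G(s)/2\},
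\]
where $G$ is a centred Gaussian field with $\sup_s|G(s)|<\infty$ almost surely. Put $v(s,s')=\var\{G(s)-G(s')\}$. Ferreira et al.\ (2017) fit this model with a power variogram. The covariance form of the exceedance counts (Einmahl et al.\ 2022) is
\[
Q_0(a)=\Lambda\Big[\Big\{\sum_sa(s)1_{\{x_0(s)<1\}}\Big\}^2\Big].
\]
In particular $Q_0(e_s)=1$ and $Q_0(e_s-e_{s'})=4\Phi\{v(s,s')^{1/2}/2\}-2$, which is of order $v^{1/2}$ for small $v$.

\begin{theorem}\label{br_teo}
In this model:
\begin{enumerate}
\item[(i)] $Q(e_s-e_{s'})\le v(s,s')$ for all $s\ne s'$.
\item[(ii)] There is a constant $C$, depending only on the law of $G$, such that whenever $\sum_sa(s)=0$,
\[
C^{-1}\var(a\cdot G)\le Q(a)\le C\,\var(a\cdot G).
\]
\item[(iii)] For every $\varepsilon>0$ there are a finite planar network and a power variogram for which $Q(e_s)<\varepsilon$ at every station.
\item[(iv)] If $v$ takes arbitrarily small positive values, there is a bounded pattern $h$ with $I(h)=\infty$ and $\sup_a(a\cdot h)^2/Q_0(a)<\infty$, where $0/0=0$.
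\end{enumerate}
\end{theorem}

For the pattern in (iv), the rank test of problem (B) detects a trend of size $\delta k^{-1/2}$ with probability tending to one, however small $\delta$ is. The limiting signal-to-noise ratio of all linear combinations of counts is bounded by a multiple of $\delta$.

\subsection{Declustering}

Ferreira et al.\ (2017) and Einmahl et al.\ (2022) visit the days in decreasing order of $\max_sX_i(s)$. A day is retained unless it lies within $L$ days of one already retained, with $L=2$. Fawcett and Walshaw (2007) documented finite-sample bias from declustering a single series. In a network there is a further effect that does not vanish in the limit: stations compete for the retained day, and their trends decide the outcome.

In this subsection $S$ is finite, and Condition \ref{c1} is replaced by the model of those papers. That is, for a continuous distribution function $F_Z$ and a fixed, positive, continuous function $c$,
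\[
\frac{1-F_{i,s}(x)}{1-F_Z(x)}-c(i/n,s)\to0
\]
uniformly in $i$, $n$ and $s$ as $x$ tends to the common right endpoint. Let $k\hat C_s(t)$ count the retained days $i\le nt$ on which $X_i(s)$ exceeds the $(k+1)$th largest of all retained observations.

\begin{theorem}\label{decl_teo}
Suppose Conditions \ref{c2} and \ref{c3} hold and the sequence $U$ is $L$-dependent. Suppose also that there are no ties between days, that is, $\pr\{W_l(s)=yW_{l'}(s')>0\}=0$ for all $y>0$, $s,s'$ and $l\ne l'$. Let $j(t)$ be the day $l$ that maximizes $\max_sc(t,s)W_l(s)$, and put
\[
c^*(t,s)=c(t,s)\,E\,W_{j(t)}(s).
\]
Then, in probability,
\[
\hat C_s(t)\to\int_0^tc^*(y,s)\,dy\Big/\sum_{s'}\int_0^1c^*(y,s')\,dy .
\]
The ratio $c^*(t,s)/c(t,s)$ is constant in $t$ for every function $c$ if and only if, almost surely, any station $s'$ with $P_sP_{s'}>0$ has its peak on the same day as $s$.
\end{theorem}

For example, let each storm hit $s_1$ on one day and $s_2$ on the next. Take $W_0(s_1)=1$ and $W_1(s_2)=\exp(v^{1/2}N-v/2)$, where $N$ is standard normal and $v>0$, and let all other entries be zero. If $c(t,s_1)\equiv1$, then
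\[
c^*(t,s_1)=\Phi\big\{v^{1/2}/2-v^{-1/2}\log c(t,s_2)\big\}.
\]
Every continuous function with values in $(0,1)$ arises in this way. For small $v$ it arises from an arbitrarily small trend at $s_2$. If the function is not constant, the statistic $\surd k\sup_t|\hat C_{s_1}(t)-t\hat C_{s_1}(1)|$ tends to infinity, although $s_1$ has no trend. This is a statement about the method. We have not assessed the size of the effect in the German data.

\section*{Appendix}

The \emph{shape} of a non-zero censored array is its shift for which the first non-zero day is day 0. The shape at one station is defined in the same way. Functions of a shape are set to zero when there is no exceedance. The \emph{sliding sum} of a function $\pi$ of finitely many coordinates is $\sum_j\pi(u_{j+\cdot})$. We write $L_h=\sum_sh(s)L_s$ and $Q(0)=0$. If $I(h)<\infty$, definition \eqref{QI} says that $I(h)$ is the smallest constant for which
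\begin{equation}\label{infoineq}
\{\Lambda(L_hf)\}^2\le I(h)\,\Lambda(f^2)\qquad(f\in\A).
\end{equation}

\begin{proposition}\label{class_prop}
\begin{enumerate}
\item[(a)] Every $f\in\A$ is square integrable and satisfies $Df\cdot1=\Lambda(f)$. This identity also holds if the expectation in \eqref{Lambda} is restricted to an event determined by $W$.
\item[(b)] $Q$ is a finite quadratic form, and $\sup_sQ(e_s)<\infty$.
\item[(c)] For $f\in\A$ there are sliding sums $f_j$ of polynomials without constant term, involving the same stations, such that $f_j\to f$ in $L^2(\Lambda)$ and $Df_j\to Df$.
\item[(d)] The bounded elements of $\A$ are dense in $L^2(\mu)$ for every finite measure $\mu$ on shapes. If $g\in\A$ and $f_s\in L^2(\Lambda)$ is a function of the shape at $s$, for finitely many $s$, then
\begin{equation}\label{closure}
Q\Big\{Dg+\sum_s\Lambda(f_s)e_s\Big\}\le\Lambda\Big\{\Big(g+\sum_sf_s\Big)^2\Big\}.
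\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\nu$ be the number of exceedances at the stations used by $f$. We have
\[
\Lambda\{x_l(s)<1,\,x_{l'}(s')<1\}=E\{W_l(s)\wedge W_{l'}(s')\}\le Ce^{-\kappa(|l|\vee|l'|)},
\]
so $\Lambda(\nu^2)<\infty$. Both $|f|$ and $|L_sf|$ are at most a multiple of $\nu$. By \eqref{Lambda}, $\Lambda\{f(xe^{-\tau})\}=e^\tau\Lambda(f)$. Differentiate at $\tau=0$, using the number of coordinates below 2 as a dominating function.

(b) The function $f=3\sum_lu_l(s)$ has $Df=e_s$, and $\Lambda(f^2)$ is bounded in $s$. So the linear map $D$ is onto the finitely supported functions, and $Q^{1/2}$ is the quotient of a Hilbert seminorm by the kernel of $D$.

(c) Let $\pi_r=f(u_0,\ldots,u_r)-f(u_1,\ldots,u_r)$, where omitted days are zero, and let $f_r$ be its sliding sum. The sum telescopes, so $f_r=f$ and $L_sf_r=L_sf$ whenever the exceedances span at most $r$ days. The term with index $j$ is bounded by a multiple of the number of exceedances on day $j$. It vanishes, together with its image under $L_s$, if there are none. Hence $|f_r|\le C\nu$ and $|L_sf_r|\le C\nu^2$. Dominated convergence gives $f_r\to f$ in $L^2(\Lambda)$ and $Df_r\to Df$. Now approximate $\pi_r$, in the $C^1$ norm on its cube, by polynomials that vanish at zero.

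(d) The bounded elements of $\A$ form an algebra, and every element of $\A$ is a pointwise limit of bounded ones. The functions
\begin{equation}\label{stormind}
\phi_r=1-\exp\Big\{-r\sum_l\sum_{s\in S_r}u_l(s)\Big\}
\end{equation}
belong to this algebra and increase to $1_{\{u\ne0\}}$. Let $\psi_r(u_l)$ be the same expression for day $l$ alone. The sliding sum of $u_j(s)\psi_r(u_0)\prod_{l=1}^r\{1-\psi_r(u_{-l})\}$ converges to coordinate $(j,s)$ of the shape. So the algebra generates the Borel sets of shapes, and density follows from the monotone class theorem.

The same argument applies to a single station. If $f\in\A$ involves only $s$, then $Df=\Lambda(f)e_s$ by (a). Approximating each $f_s$ gives \eqref{closure}, because $Q$ is continuous on finite-dimensional subspaces.
\end{proof}

In the next two proofs $\Ot$ and $\Ot_P$ denote bounds up to a fixed power of $\log k$. A quantity is \emph{negligible} if it is $O_P(k^{-\varepsilon})$ for some $\varepsilon>0$. Recall that $J$ and the length of $p$ are at most $\log k$.

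\begin{proposition}\label{conc_prop}
Suppose Condition \ref{c2} holds. Let $\xi_i$ be a function of the $U_{i+l}(s)$ with $0\le l\le2\log^2k$ and $s\in S_J$. If $|\xi_i|\le1$ and $\sum_i\pr(\xi_i\ne0)\le q$ with $q\ge1$, then, with probability $1-O(k^{-10})$,
\[
\max_{j}\Big|\sum_{i\le j}(\xi_i-E\xi_i)\Big|=\Ot(q^{1/2}).
\]
\end{proposition}

\begin{proof}
Cut the days into blocks of length $b=\lceil4\log^2k\rceil$. By the coupling lemma of Berbee (1979), a variable can be replaced by a copy independent of the past, except on an event whose probability is the corresponding $\beta$-mixing coefficient. So the sums over odd blocks can be replaced by independent copies outside an event of probability at most $nCJ^2\exp(-\kappa\log^2k)=O(k^{-10})$. The same holds for the even blocks. The block sums are bounded by $b$, and their variances add up to at most $bq$. The maximal form of Bernstein's inequality gives the result, since an incomplete block contributes at most $2b$.
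\end{proof}

\begin{proof}[Proof of Theorem \ref{est_teo}]
Put $\Delta=k^{-1/4-\eta}$, $x_i(s)=nU_i(s)/k$ and $y_i(s)=n[1-F_s\{X_i(s)\}]/k$.

\emph{Step 1: the ranks.} By \eqref{trend} and monotonicity,
\[
y_i(s)=x_i(s)\exp\{-\theta_n(i/n,s)+O(k^{-1/2-\eta})\}\qquad\text{if }x_i(s)\wedge y_i(s)\le3 .
\]
Let $H_s(y)=k^{-1}\#\{i:y_i(s)\le y\}-y$. Since $\theta_n(\cdot,s)$ has integral zero and bounded variation, $EH_s(y)=O(k^{-1/2-\eta})$ for $y\le4$. Apply Proposition \ref{conc_prop} to the intervals with endpoints in $k^{-1}\Z$, and use monotonicity between these points. For some $\varepsilon>0$, uniformly in $s\in S_J$ and $y,y'\le3$,
\begin{equation}\label{Hbound}
H_s(y)=\Ot_P(k^{-1/2}),\qquad \sup_{|y-y'|\le k^{-1/8}}|H_s(y)-H_s(y')|=O_P(k^{-1/2-\varepsilon}).
\end{equation}
The first bound shows that, with probability tending to one, the $k$ largest values at each $s\in S_J$ exceed $F_s^\leftarrow(1-k'/n)$ for $k'=k+k^{2/3}$.

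Up to a jump of $H_s$, we have $\hat x_i(s)=y_i(s)+H_s\{y_i(s)\}$. Therefore, after decreasing $\varepsilon$ if necessary,
\begin{equation}\label{rankexp}
\hat x_i(s)=x_i(s)-x_i(s)\theta_n(i/n,s)+H_s\{x_i(s)\}+O_P(k^{-1/2-\varepsilon}),
\end{equation}
uniformly over the pairs $(i,s)$ with $x_i(s)\le2$. With probability tending to one, $\hat x_i(s)>1$ for all other pairs.

\emph{Step 2: linearization.} Let $p_i=p(x_i,\ldots,x_{i+J-1})$ and $\omega_i(t)=1_{\{i\le n't\}}-\lfloor n't\rfloor/n'$. These weights sum to zero. Put
\[
D_n=\Big\{\frac nkE\,(L_sp\T)(x_1,\ldots,x_J)\Big\}_{s\in S_J},\qquad
\Gamma_n=\frac nk\sum_{|l|\le\log^2k}E\,p_0p_l\T .
\]
We claim that, up to a term that is negligible uniformly in $t$,
\begin{equation}\label{linear}
k^{-1/2}\sum_i\omega_i(t)\hat p_i=k^{-1/2}\sum_i\omega_i(t)p_i+\surd k\,D_n\T\int_0^t\theta_n(y,\cdot)\,dy .
\end{equation}

As a function of $x$, each monomial has a gradient that is bounded and Lipschitz with constants $\Ot(1)$. It does not vary with a coordinate that exceeds 1. Only $\Ot_P(k)$ windows contain a coordinate $x_i(s)\le2$. Expand $\hat p_i$ to first order by \eqref{rankexp}. The remainders contribute $\Ot_P(k^{1/2}\Delta^2+k^{-\varepsilon})$ to \eqref{linear}, which is negligible.

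By stationarity and bounded variation, the linear term containing $\theta_n$ has mean equal to the last term of \eqref{linear}, up to $\Ot(k^{1/2}/n)$. By Proposition \ref{conc_prop} it deviates from its mean by $\Ot_P(\Delta)$.

In the linear term containing $H_s$, replace $H_s$ by a function that is constant on each of $O(k^{1/8})$ intervals $K\subset[0,2]$. By \eqref{Hbound} the error is negligible. For each interval and each coordinate $(l,s)$, the sum
\[
\sum_i\omega_i(t)\,\frac{\partial p}{\partial x_l(s)}(x_i,\ldots,x_{i+J-1})\,1_{\{x_{i+l}(s)\in K\}}
\]
has mean zero, because the weights sum to zero. It is therefore $\Ot_P(k^{1/2})$, uniformly in $t$, $K$, $l$ and $s$. As $H_s=\Ot_P(k^{-1/2})$, these sums contribute $\Ot_P(k^{-3/8})$ in total. This proves \eqref{linear}.

\emph{Step 3: the coefficients.} By \eqref{rankexp} and Proposition \ref{conc_prop}, both $\hat D-D_n$ and $\hat\Gamma-\Gamma_n$ are $\Ot_P(\Delta)$. By mixing and $k/n\le n^{-\eta}$, the matrix $\Gamma_n$ differs negligibly from the non-negative definite matrix $(n/k)\sum_{l\in\Z}\cov(p_0,p_l)$. So the eigenvalues of $A=\Gamma_n+\lambda\,\mathrm{Id}$ lie between $\lambda/2$ and $\Ot(1)$.

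The columns of $D_n$ that belong to the monomials $u_0(s)$ form one third of the identity matrix. Hence, in problem (A),
\[
b_n=A^{-1}D_n\T(D_nA^{-1}D_n\T)^{-1}a
\]
is well defined, and every matrix in this formula has norm $\Ot(1)$. The vector $b_n$ minimizes $b\T Ab$ subject to $D_nb=a$. The same formula with estimated matrices gives $\hat b$, so $\hat b-b_n=\Ot_P(\Delta)$. In problem (B) replace $D_n$ by the row $h\T D_n$, whose norm is bounded away from zero, and replace $a$ by 1.

Put $\sigma_n^2=(b_n\T\Gamma_nb_n)_+$. Then $\hat\sigma^2-\sigma_n^2-\lambda$ is negligible. The left side of \eqref{linear} is $\Ot_P(k^{1/2}\Delta)$, and $k^{1/2}\Delta^2=k^{-2\eta}$. Thus, up to a negligible term,
\[
T_n(t)-\surd k\int_0^tg_n(y)\,dy=k^{-1/2}\sum_i\omega_i(t)\,b_n\T p_i .
\]

\emph{Step 4: the limit.} Centre the variables $b_n\T p_i$, which leaves the last sum unchanged. Group them in blocks of length $\lfloor k^{1/4}\rfloor$, separated by gaps of length $\lceil2\log^2k\rceil$. By Proposition \ref{conc_prop} the gaps contribute a negligible term. By Berbee's lemma the block sums may be taken independent and identically distributed. After division by $k^{1/2}$ they are bounded by $\Ot(k^{-1/4})$, and their variances add up to $\sigma_n^2$ plus a negligible term. Since $\sigma_n^2+\lambda\ge1/\log k$, the functional Lindeberg theorem gives the stated limit. For $\rho=0$, use Kolmogorov's inequality instead.

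\emph{Step 5: the variance.} Let $\pi$ be a fixed polynomial without constant term, with sliding sum $f$. For large $n$, after a shift of the days, $\pi=b\T p$ with $\|b\|$ fixed. Condition \ref{c3} gives $D_nb\to Df$. It also gives convergence of each term of $b\T\Gamma_nb$, and the last inequality of Condition \ref{c2} bounds the terms with large lag. Hence $b\T\Gamma_nb\to\Lambda(f^2)$.

In problem (A) add $3\sum_s(a-D_nb)(s)u_0(s)$ to $\pi$. The resulting coefficients are bounded and satisfy the constraint. Since $b_n$ is the minimizer and $\lambda\to0$,
\[
\limsup\sigma_n^2\le\Lambda\Big[\Big\{f+3\sum_s(a-Df)(s)\sum_lu_l(s)\Big\}^2\Big].
\]
By Proposition \ref{class_prop}(c), the infimum of the right side over $\pi$ is $Q(a)$. In problem (B) divide $\pi$ by $h\cdot D_nb$ instead. This gives the bound $\Lambda(f^2)/(Df\cdot h)^2$, whose infimum is $1/I(h)$.
\end{proof}

\begin{proposition}\label{m3_prop}
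The process \eqref{maxstable} has unit Fr\'echet margins and satisfies Conditions \ref{c2} and \ref{c3}, possibly with other constants $C$ and $\kappa$.
\end{proposition}

\begin{proof}
For a finite set of coordinates,
\[
\pr\{Z_l(s)\le z_l(s)\text{ for all }(l,s)\}=\exp\Big\{-\sum_jE\max_{l,s}\frac{W_{l+j}(s)}{z_l(s)}\Big\}.
\]
This gives the margins and Condition \ref{c3}. The tail dependence coefficient of $Z_0(s)$ and $Z_l(s')$ is
\[
\chi=\sum_jE\{W_j(s)\wedge W_{j+l}(s')\}\le Ce^{-\kappa l/2}.
\]
A joint exceedance of a level $z$ is caused by one storm or by two, so it has probability at most $\chi/z+1/z^2$. For a max-stable field on a countable set, the $\beta$-mixing coefficient between two disjoint index sets is at most four times the sum of $\chi$ over all pairs with one index in each set (Dombry and Eyi-Minko 2012). Condition \ref{c2} follows.
\end{proof}

Fix $h$, and let $\mu_\tau$ be the finite measure on shapes obtained from $\Lambda$ by censoring $xe^{-\tau h}$. The next result shows that finiteness of $I(h)$ alone makes this family differentiable in quadratic mean. The dual description of the Hellinger distance in its proof is known from optimal transport (Liero, Mielke and Savar\'e 2018).

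\begin{proposition}\label{dqm_prop}
If $I=I(h)<\infty$, there is $\ell\in L^2(\mu_0)$ with $\mu_0(\ell^2)=I$ and
\[
\int\Big\{(d\mu_\tau)^{1/2}-\big(1+\tfrac12\tau\ell\big)(d\mu_0)^{1/2}\Big\}^2=o(\tau^2)\qquad(\tau\to0).
\]
\end{proposition}

\begin{proof}
We first extend \eqref{infoineq} to $\tau\ne0$. Let $f\in\A$ and $H=|\tau|\sup|h|$, and put $g(x)=f(xe^{H-\tau h})$. For $y\ge1$, the quantity $(1-yx)_+^2$ is a continuously differentiable function of $(1-x)_+^2$ that vanishes at zero. As $e^{H-\tau h(s)}\ge1$, it follows that $g\in\A$. Now $f(xe^{-\tau h})=g(xe^{-H})$, and the same relation holds between $L_hf$ and $L_hg$. Homogeneity of $\Lambda$ and \eqref{infoineq} give
\begin{equation}\label{speed}
\Big|\frac d{d\tau}\mu_\tau(f)\Big|=e^H|\Lambda(L_hg)|\le e^H\{I\Lambda(g^2)\}^{1/2}=\{e^HI\,\mu_\tau(f^2)\}^{1/2}.
\end{equation}

Next let $f\in\A$ be bounded with $\inf f>-1$. For $0\le r\le1$ the function $f_r=f/(1+rf)$ belongs to $\A$, and $\partial f_r/\partial r=-f_r^2$. By \eqref{speed},
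\[
\frac d{dr}\mu_{r\tau}(f_r)\le|\tau|\{e^HI\,\mu_{r\tau}(f_r^2)\}^{1/2}-\mu_{r\tau}(f_r^2)\le\tfrac14\tau^2e^HI .
\]
Integration over $r$ yields
\[
\mu_\tau\{f/(1+f)\}-\mu_0(f)\le\tfrac14\tau^2e^HI .
\]
By Proposition \ref{class_prop}(d) and smooth truncation, this extends to all bounded measurable $f$ with $\inf f>-1$. For $y,y'\ge0$, the supremum of $y'f/(1+f)-yf$ over $f>-1$ is $(\surd y'-\surd y)^2$. Therefore
\begin{equation}\label{hell}
\int\{(d\mu_\tau)^{1/2}-(d\mu_0)^{1/2}\}^2\le\tfrac14\tau^2e^HI .
\end{equation}

By \eqref{infoineq}, Proposition \ref{class_prop}(d) and the Riesz theorem, there is $\ell\in L^2(\mu_0)$ with $\mu_0(\ell^2)=I$ and $\Lambda(L_hf)=\mu_0(f\ell)$ for all $f\in\A$. Take a sequence $\tau\to0$, and let $m_\tau$ and $m_0$ be densities with respect to a common dominating measure. Put $d_\tau=(\surd m_\tau-\surd m_0)/\tau$. For bounded $f\in\A$,
\[
2\int fd_\tau\surd m_0+\tau\int fd_\tau^2=\frac{\mu_\tau(f)-\mu_0(f)}\tau\to\mu_0(f\ell).
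\]
By \eqref{hell} the $d_\tau$ are bounded in $L^2$. So the second term on the left tends to zero, and by density $2\int\ell d_\tau\surd m_0\to I$. Using \eqref{hell} once more,
\[
\limsup\int\big(d_\tau-\tfrac12\ell\surd m_0\big)^2\le\tfrac14I-\tfrac12I+\tfrac14I=0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{opt_teo}]
(i) Integrate by parts in Theorem \ref{est_teo}. Along the subsequences considered there,
\[
\hat\sigma^{-1}\Big(\int w\,dT_n-\surd k\int wg_n\Big)\ \mathop{\longrightarrow}^d\ N(0,\rho^2).
\]
This gives the level. For the power, pass to a further subsequence on which $\sigma_n\to\sigma_*\le\sigma$. If $\sigma_*>0$, then $\rho=1$ and the power tends to $\Phi(\delta/\sigma_*-z_\alpha)$. If $\sigma_*=0$, it tends to 1.

(ii) Divide the days into $\lceil k^{\eta/2}\rceil$ periods of nearly equal length. Let $\tau_i$ be $\delta k^{-1/2}$ times the mean of $w$ over the period containing day $i$, and put
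\[
X_i(s)=Z_i(s)\exp\{\tau_ih(s)\}.
\]
With $F_s$ unit Fr\'echet, \eqref{trend} holds with remainder $O(k^{-1/2-\eta/2})$. The variables $U_i(s)$ are those of $Z$.

The data censored at $z_n=F_s^\leftarrow(1-k'/n)\sim n/k$ are determined by the censored storms in \eqref{maxstable}. Suppose for the moment that $\tau_i=\tau$ for all $i\in\Z$. By stationarity and the mapping theorem, the pairs consisting of the first exceedance day and the shape then form a Poisson process with intensity $\mu_\tau/z_n$ on each day.

Take an independent storm process of this kind for each period, and keep its storms whose first exceedance day lies in that period. The result is a Poisson process $\Pi$ with intensity $\mu_{\tau_i}/z_n$ on day $i$. The process $Z$ can be assembled from the same storm processes by keeping instead the storms whose index $j$ lies in the period, and adding storms with $j\notin\{1,\ldots,n\}$. The two constructions give the same censored data unless, for some storm, the index $j$ and a day on which the storm exceeds $z_n/2$ lie on different sides of an endpoint of its period. For each endpoint, the expected number of such storms is at most
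\[
Cz_n^{-1}\sum_l|l|\,E\sup_sW_l(s)=O(k/n).
\]
Since $k^{\eta/2}k/n\to0$, the censored data are within $o(1)$ in total variation of a fixed function of $\Pi$. The same holds under the null hypothesis, with $\tau_i=0$. It is thus enough to bound the power of tests based on $\Pi$.

Let $\ell'$ be bounded, with $I'=\mu_0(\ell'^2)$, and let $\Pi'$ have intensity $(1+\tau_i\ell')\mu_0/z_n$ on day $i$. The total variation distance between two Poisson processes is at most the $L^2$ distance between the square roots of their intensities. We have $\sum_i\tau_i^2/z_n\to\delta^2$. By Proposition \ref{dqm_prop}, the distance between $\Pi$ and $\Pi'$ is therefore at most $\delta\|\ell-\ell'\|/2+o(1)$, with the norm of $L^2(\mu_0)$.

The log likelihood ratio of $\Pi'$ to the null hypothesis is the sum of $\log(1+\tau_i\ell')$ over the points, minus $\sum_i\tau_i\mu_0(\ell')/z_n$. Under the null hypothesis it converges in distribution to $N(-\delta^2I'/2,\delta^2I')$, by the central limit theorem for Poisson sums. The Neyman--Pearson lemma and Le Cam's third lemma now bound the asymptotic power by
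\[
\Phi(\delta\surd I'-z_\alpha)+\delta\|\ell-\ell'\|/2 .
\]
Let $\ell'\to\ell$.

(iii) Boundedness follows from the Cauchy--Schwarz inequality and Proposition \ref{class_prop}(b). For every $a'$ we have $a'\cdot h_a=Q(a',a)/Q(a)$. So $a'\cdot h_a=1$ implies $Q(a')\ge Q(a)$, and $a'=a$ gives equality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gain_teo}]
(i) We have $\Lambda(u\ne0)=\vartheta$. By Proposition \ref{class_prop}(a),
\[
(Df\cdot1)^2=\Lambda(f)^2\le\vartheta\Lambda(f^2).
\]
The functions $\phi_r$ in \eqref{stormind} give equality in the limit.

(ii) The lower bound follows from (i), since $e_s\cdot1=1$. Let $A$ be the set of storms with an exceedance at $s$, so that $\Lambda(A)=\vartheta_s$. The bound $Q(e_s)\le1/\vartheta_s$ is \eqref{closure} with $f_s=1_A/\vartheta_s$.

Since $L_{s'}\phi_r\ge0$, the function $a_r=D\phi_r/\Lambda(\phi_r)$ is a probability vector, and $\limsup Q(a_r)\le1/\vartheta$. Apply the triangle inequality for $Q^{1/2}$ to
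\[
e_s=a_r+\sum_{s'}a_r(s')(e_s-e_{s'}).
\]

(iii) Suppose the stated condition holds. Let $h$ be the indicator of the stations $s'$ with $P_{s'}\le P_s$ almost surely. Then $L_hf=L_1f$ on $\{P_s>0\}$ and $L_hf=0$ on $\{P_s=0\}$. On $\{P_s>0\}$, almost every storm with an exceedance belongs to $A$. If $Df=e_s$, Proposition \ref{class_prop}(a) gives
\[
1=Df\cdot h=\Lambda(f1_A)\le\{\vartheta_s\Lambda(f^2)\}^{1/2}.
\]
Hence $Q(e_s)=1/\vartheta_s$.

Now suppose that some $s'$ violates the condition. We shall find $g$ with $\Lambda(g1_A)>0$ that either belongs to $\A$ and has $Dg=0$, or is a function of the shape at $s'$ and has $\Lambda(g)=0$. Then \eqref{closure}, applied to $1_A/\vartheta_s-\varepsilon g$ with small $\varepsilon>0$, gives $Q(e_s)<1/\vartheta_s$.

If $\pr(0<P_s<P_{s'})>0$, put $y=\min_lx_l(s')$ and $g=2\cdot1_{\{y<1/2\}}-1_{\{y<1\}}$. Then $\Lambda(g)=0$ and
\[
\Lambda(g1_A)=E(P_{s'}\wedge2P_s)-E(P_{s'}\wedge P_s)>0 .
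\]

Otherwise $P_{s'}\le P_s$ almost surely on $\{P_s>0\}$, and both $\{P_sP_{s'}>0\}$ and $\{P_s=0<P_{s'}\}$ have positive probability. Take a smooth $\varphi$ that is positive on $[0,1/2)$ and zero elsewhere. Take a smooth $\psi$ that increases from 0 on $[0,3/4]$ to 1 on $[7/8,\infty]$. Define two elements of $\A$ by
\[
f_1=1-\exp\Big[-\sum_l\varphi\{x_l(s')\}\Big],\qquad f_2=f_1\prod_l\psi\{x_l(s)\}.
\]
On $\{P_s>0\}$ the function $f_2$ and its derivatives vanish almost everywhere. On $\{P_s=0\}$ we have $f_2=f_1$ and $L_sf_2=0$. By Proposition \ref{class_prop}(a), $Df_j=\Lambda(f_j)e_{s'}$ with $\Lambda(f_j)>0$ for $j=1,2$. The function $g=f_1/\Lambda(f_1)-f_2/\Lambda(f_2)$ thus has $Dg=0$ and $\Lambda(g1_A)=\Lambda(f_11_A)/\Lambda(f_1)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{br_teo}]
We omit the day index. Since $G$ is a bounded Gaussian field, $\sup W$ has all moments and $\inf W>0$ almost surely.

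(i) Let $f_s=\log_+\{1/x(s)\}$, so that $\Lambda(f_s)=1$. For $y'<y$,
\[
\log_+(y/r)-\log_+(y'/r)=\int_{y'}^y1_{\{r<z\}}\,\frac{dz}z .
\]
By Minkowski's inequality this function has norm at most $2(\surd y-\surd y')$ in $L^2(dr)$. So \eqref{closure} gives
\[
Q(e_s-e_{s'})\le4E\{\surd W(s)-\surd W(s')\}^2=8\{1-e^{-v(s,s')/8}\}\le v(s,s').
\]

(ii) Put $\varsigma^2=\var(a\cdot G)$. For the lower bound we may assume $\varsigma>0$. Let $\xi=a\cdot G/\varsigma$ and $h(s)=\cov\{G(s),\xi\}$. By the Cameron--Martin formula,
\[
\Lambda\{f(xe^{-\tau h})\}=E\Big\{e^{\tau\xi-\tau^2/2}\int_0^\infty f(r/W)\,dr\Big\}.
\]
The integrand vanishes for $r>\sup W$. If $Df=a$, differentiation at $\tau=0$ and the Cauchy--Schwarz inequality give
\[
\varsigma^2=(a\cdot h)^2\le\Lambda(f^2)\,E(\xi^2\sup W)\le\Lambda(f^2)\,(3E\sup W^2)^{1/2}.
\]

For the upper bound we may assume $Q(a)>0$. Let $h(s)=Q(e_s,a)/Q(a)^{1/2}$. Then $I(h)=1$, $a\cdot h=Q(a)^{1/2}$ and $|h(s)|\le Q(e_s)^{1/2}\le1$. Let $N(x)$ be the $\ell^q$ norm of $x$ on the support of $a$, with $q$ so large that $N$ is at most twice the maximum norm. Then $|L_hN|\le N$. Fix a smooth, non-zero $\varphi\ge0$ with compact support in $(0,1)$, and put
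\[
f(x)=\varphi\{N(x)\}\sum_sa(s)\{\var\,G(s)/2-\log x(s)\}.
\]
Inequality \eqref{infoineq} holds for this $f$. To see this, multiply $f$ by $\prod_s\psi\{\varepsilon\log x(s)\}$ over the support of $a$, where $\psi$ is smooth, zero below $-2$ and one above $-1$. The product, summed over the days, belongs to $\A$, and dominated convergence applies as $\varepsilon\to0$.

At $x=r/W$ the sum in the definition of $f$ equals $a\cdot G$, and $N(x)=r/Y$ with $\inf W/2\le Y\le\sup W$. Therefore
\[
\Lambda(f^2)\le CE\{Y(a\cdot G)^2\}\le C\varsigma^2,\qquad
\Big|\Lambda(L_hf)-(a\cdot h)\,EY\!\int\varphi\Big|\le CE(Y|a\cdot G|)\le C\varsigma .
\]
The constants do not depend on $a$, and $EY\ge E\inf W/2>0$. So \eqref{infoineq} gives $Q(a)^{1/2}\le C\varsigma$.

(iii) Take $m$ distinct points at mutual distances at most 1, and let $v(s,s')=v_0\|s-s'\|^\beta$. By (i) and Theorem \ref{gain_teo}(ii), $Q(e_s)^{1/2}\le\vartheta^{-1/2}+v_0^{1/2}$. The coefficient $\vartheta$ is a continuous function of the variogram. As $\beta\to0$ it tends to
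\[
E\max_{j\le m}\exp\{(v_0/2)^{1/2}N_j-v_0/4\},
\]
with independent standard normal $N_j$. This limit tends to infinity with $m$. Choose $v_0$ small, then $m$ large, and then $\beta$ small.

(iv) The reproducing kernel Hilbert space of $Q_0$ consists of bounded functions $h$ with $\sup_a(a\cdot h)^2/Q_0(a)<\infty$. On this space the functionals $h\mapsto\{h(s)-h(s')\}/v(s,s')^{1/2}$, for $v(s,s')>0$, have squared norms $Q_0(e_s-e_{s'})/v(s,s')$. These are unbounded. By the uniform boundedness principle, the functionals are unbounded at some $h$. For this $h$, part (i) gives $I(h)=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{decl_teo}]
By $L$-dependence and Condition \ref{c3}, $E\{W_l(s)\wedge W_{l'}(s')\}=0$ for $|l-l'|>L$. So the non-zero days of a storm lie within distance $L$ of each other.

Fix $z>0$, and call $X_i(s)$ an exceedance if $1-F_Z\{X_i(s)\}<zk/n$. Call day $i$ a local maximum if its spatial maximum is larger than that of every other day within distance $L$. Every local maximum is retained.

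Suppose a day $i$ with an exceedance is retained although a day $i'$ within distance $L$ has a larger spatial maximum. Then $i'$ was discarded in favour of a retained day $i''$. That day also has an exceedance, and $L<|i-i''|\le2L$. By independence this has probability $O(k^2/n^2)$. Ties have probability $o(k/n)$, by Condition \ref{c3} and the assumption on $W$. Up to $o_P(k)$, we may therefore count local maxima instead of retained days.

Let $i/n\to t\in(0,1)$. By Condition \ref{c3}, the probability that day $i$ is a local maximum with an exceedance at $s$, multiplied by $n/k$, tends to
\[
\Lambda\{x_{j(t)}(s)<z\,c(t,s)\}=z\,c^*(t,s).
\]
Here the absence of ties makes the boundary of the event a null set. The indicators of these events are $3L$-dependent, so their partial sums have variance $O(k)$. Hence the number of retained exceedances at $s$ up to day $nt$, divided by $k$, tends in probability to $z\int_0^tc^*(y,s)\,dy$. These counts are monotone in $z$. The empirical threshold thus corresponds to a value of $z$ that tends to $1/\sum_{s'}\int_0^1c^*(y,s')\,dy$, and the first assertion follows.

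If the peaks coincide as stated, then $W_{j(t)}(s)=P_s$ almost surely, and $c^*(t,s)=\vartheta_sc(t,s)$. Conversely, suppose the ratio is constant in $t$ for every $c$. Any two positive vectors can be joined by a continuous path, so $E\,W_{j(t)}(s)$ does not depend on the vector $c(t,\cdot)$. Letting its coordinate $s$ tend to infinity shows that the common value is $E\,P_s$. Hence $W_{j(t)}(s)=P_s$ almost surely, for every such vector. Now let coordinate $s'$ tend to infinity along a sequence. On $\{P_{s'}>0\}$, the day $j(t)$ is eventually the peak day of $s'$. On $\{P_sP_{s'}>0\}$ it is therefore also the peak day of $s$.
\end{proof}

\section*{References}
\begin{description}
\item Ahmed, H. and Einmahl, J. H. J. (2019). Improved estimation of the extreme value index using related variables. \emph{Extremes} {\bf 22}, 553--569.
\item Berbee, H. C. P. (1979). \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematical Centre Tracts 112, Amsterdam.
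\item Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} {\bf 10}, 647--671.
\item B\"ucher, A. and Jennessen, T. (2024). Statistics for heteroscedastic time series extremes. \emph{Bernoulli} {\bf 30}, 46--71.
\item Dombry, C., Engelke, S. and Oesting, M. (2017). Bayesian inference for multivariate extreme value distributions. \emph{Electron. J. Statist.} {\bf 11}, 4813--4844.
\item Dombry, C. and Eyi-Minko, F. (2012). Strong mixing properties of max-infinitely divisible random fields. \emph{Stochastic Process. Appl.} {\bf 122}, 3790--3811.
\item Drees, H. (2023). Statistical inference on a changing extreme value dependence structure. \emph{Ann. Statist.} {\bf 51}, 1824--1849.
\item Einmahl, J. H. J., Ferreira, A., de Haan, L., Neves, C. and Zhou, C. (2022). Spatial dependence and space-time trend in extreme events. \emph{Ann. Statist.} {\bf 50}, 30--52.
\item Einmahl, J. H. J., de Haan, L. and Zhou, C. (2016). Statistics of heteroscedastic extremes. \emph{J. R. Statist. Soc. B} {\bf 78}, 31--51.
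\item Einmahl, J. H. J. and Zhou, C. (2024). Tail copula estimation for heteroscedastic extremes. \emph{Econometrics and Statistics}.
\item Fawcett, L. and Walshaw, D. (2007). Improved estimation for temporally clustered extremes. \emph{Environmetrics} {\bf 18}, 173--188.
\item Ferreira, A., Friederichs, P., de Haan, L., Neves, C. and Schlather, M. (2017). Estimating space-time trend and dependence of heavy rainfall. arXiv:1707.04434.
\item Hu, Y. and Hou, Y. (2024). Bootstrap-based inference for bivariate heteroscedastic extremes with a changing tail copula. arXiv:2411.15819.
\item Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} {\bf 35}, 73--101.
\item Kulik, R. and Soulier, P. (2020). \emph{Heavy-Tailed Time Series}. Springer, New York.
\item Liero, M., Mielke, A. and Savar\'e, G. (2018). Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent. Math.} {\bf 211}, 969--1117.
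\item Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. \emph{J. Econometrics} {\bf 38}, 301--339.
\item Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} {\bf 3}, 267--284.
\end{description}

\end{document}
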